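# A short proof of the randomization-based joint central limit theorem in randomized block experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample inference for randomized block factorial experiments rests on the finite population vector central limit theorem of Liu, Ren and Yang, which allows any number of blocks of any sizes. Existing proofs either approximate the estimator by a sum of independent variables or exchange the treatments of two units. An exchange leaves a random first-order term that needs a further argument. We instead rotate the treatments of three units, and the first-order coefficient then equals the variance exactly, for every assignment. The theorem follows from one change of variables, one Taylor expansion and Lévy's continuity theorem. The proof treats all block sizes alike and allows a singular limiting covariance. We also recover the joint limit law of the factorial effect estimators, the probability limit of their covariance estimator, and the combinatorial central limit theorem under a Lindeberg condition.

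## 1 Introduction

Since the work of Wald and Wolfowitz (1944) and Hoeffding (1951), central limit theorems (CLTs) for random permutations have justified inferences that rely on randomization alone. Li and Ding (2017) developed such theorems for completely randomized experiments with several treatments. Blocking adds a difficulty, because a design may have a few large blocks, many small blocks, or both. Bickel and Freedman (1984) handled this generality for stratified samples, and Liu and Yang (2020) did so for experiments with two treatments and scalar outcomes. Liu, Ren and Yang (2024, Theorem 2) obtained the CLT for vector outcomes and several treatments, and built their analysis of $2^K$ factorial experiments on it. Their proof follows Hájek (1961). It builds a sum of independent variables, shows that this sum is close to the estimator, and applies the Lindeberg–Feller theorem.

Stein's (1972) method gives other routes. D'Haultfœuille and Tuvaandorj (2024) treated scores of product form by exchanging two units within a block. Tuvaandorj (2024) treated general scores with the construction of Bolthausen (1984) and Schneller (1988). Tian, Yang and Ding (2025) proved a Berry–Esseen bound by extending the zero-bias coupling of Goldstein (2005). For a single block, Roos (2022) bounded the error in the characteristic function through an identity for permanents. His bound can be added over independent blocks, so it also leads to the theorem. All of these arguments are based on exchanging two units, and all need a second stage to control the dependence between the effect of the exchange and the statistic.

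Our first contribution is a proof with no such second stage. It rests on an exact identity for the rotation of three units (Proposition 1). The identity is a Stein coupling in the sense of Chen and Röllin (2010), whose Section 4.1 gives related couplings based on two indices. Passing from such an identity to a differential equation for the characteristic function is an idea of Tikhomirov (1980), and Roos (2022) uses the same integration step. To our knowledge, the three-unit identity and its nonrandom first-order coefficient are new.

Our second contribution is to draw the companion results from the same identity. The variance formula comes from a linear test function, and the Lindeberg form of the CLT comes from a different bound on the Taylor remainder.

Section 2 sets up the notation and states the identity. Section 3 states the limit theorems and compares the proof with earlier ones. Section 4 discusses its scope. All proofs are in the Supplementary Material at the end, where Sections S1–S3 form the complete proof of the main result, Theorem 2.

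## 2 Framework and notation

We keep the notation of Liu, Ren and Yang (2024) where possible.

### 2.1 Potential outcomes and blocked sample means

There are $n$ units, $M$ blocks and $Q\ge2$ treatments. We write $i\in[m]$ if unit $i$ lies in block $m$. This block has $n_{[m]}$ units, of which $n_{[m]q}\ge1$ receive treatment $q$. The assignment $\boldsymbol Z=(Z_1,\dots,Z_n)$ is uniform over all vectors with these counts. Put $\pi_{[m]}=n_{[m]}/n$ and $e_{[m]q}=n_{[m]q}/n_{[m]}$. Permuting coordinates within a block preserves the law of $\boldsymbol Z$, and $P(Z_i=q)=e_{[m]q}$ for $i\in[m]$.

Unit $i$ has nonrandom potential outcomes $R_i(q)\in\mathbb R^L$, whose mean over block $m$ is $\bar R_{[m]}(q)$. The population mean and the blocked sample mean are
$$
\bar R(q)=\sum_{m=1}^M\pi_{[m]}\bar R_{[m]}(q),\qquad
\widehat{\bar R}(q)=\sum_{m=1}^M\frac{\pi_{[m]}}{n_{[m]q}}\sum_{i\in[m]}I(Z_i=q)R_i(q).
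$$
Stacking over $q$ gives vectors $\boldsymbol R_i$, $\bar{\boldsymbol R}$ and $\widehat{\bar{\boldsymbol R}}$ in $\mathbb R^{LQ}$. We write $\boldsymbol S^2_{[m]R(q)}$ and $\boldsymbol S^2_{[m]\boldsymbol R}$ for the covariance matrices of $R_i(q)$ and $\boldsymbol R_i$ over block $m$, with divisor $n_{[m]}-1$. Everything except $L$ and $Q$ may depend on $n$.

### 2.2 Centered scores

We call real numbers $a_i(q)$ *centered scores* if, in every block $m$,
$$
\sum_{i\in[m]}a_i(q)=0\ \text{ for all } q,\qquad \sum_{q=1}^Q e_{[m]q}\,a_i(q)=0\ \text{ for all } i\in[m].\tag{1}
$$
For such scores, define
$$
W=\sum_{i=1}^n a_i(Z_i),\qquad \delta=\max_{i,q}|a_i(q)|,\qquad
\sigma^2=\sum_{m=1}^M\frac{n_{[m]}}{n_{[m]}-1}\sum_{i\in[m]}\sum_{q=1}^Q e_{[m]q}\,a_i(q)^2 .
$$
Every linear combination of the entries of $\widehat{\bar{\boldsymbol R}}-\bar{\boldsymbol R}$ has the form $W$; see Section S3. In the results about $W$ alone (Proposition 1, Theorem 1 and Corollary 1), $Q$ may vary with $n$ and some counts $n_{[m]q}$ may be zero, provided every $n_{[m]}\ge2$.

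### 2.3 Rotating the treatments of three units

For units $i,j,k$ in one block, not necessarily distinct, put
$$
b_{ij}=a_i(Z_j),\qquad D_{ijk}=b_{ij}+b_{jk}+b_{ki}-b_{ii}-b_{jj}-b_{kk}.
$$
For distinct units, $D_{ijk}$ is the change in $W$ when $i$ takes the treatment of $j$, $j$ takes that of $k$, and $k$ takes that of $i$. For any quantity indexed by such triples, write
$$
\langle x_{ijk}\rangle=\sum_{m=1}^M\frac1{n_{[m]}(n_{[m]}-1)}\sum_{i,j,k\in[m]}x_{ijk}.
$$
The inner sum always runs over all $n_{[m]}^3$ triples, even if the summand omits an index.

**Proposition 1.** *Let the scores be centered.*

*(a) For every assignment, $\langle b_{ij}\rangle=0$ and $\langle b_{ij}D_{ijk}\rangle=\sigma^2$.*

*(b) For every function $f:\mathbb R\to\mathbb C$, we have $E\{Wf(W)\}=E\langle b_{ij}f(W+D_{ijk})\rangle$.*

The reason for (a) is that $b_{ij}$ sums to zero over either of its indices, and no other term of $D_{ijk}$ contains both $i$ and $j$. Part (b) expresses the invariance of the design under the rotation.

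## 3 Joint asymptotic normality

### 3.1 Finite population vector CLT

If we expand $f(W+D_{ijk})$ about $W$ in part (b) of Proposition 1, then part (a) evaluates the constant and linear terms exactly. Only the Taylor remainder is left, and it gives the following bound. Here $\mathrm i$ denotes the imaginary unit.

**Theorem 1.** *For centered scores, $E(W)=0$, $\operatorname{var}(W)=\sigma^2$, and*
$$
\big|E(e^{\mathrm itW})-e^{-\sigma^2t^2/2}\big|\le 6\,\delta\,\sigma^2|t|^3\qquad(t\in\mathbb R).
$$

The design enters this bound only through $\delta$ and $\sigma^2$. To pass to the limit, we recall the two conditions of Liu, Ren and Yang (2024). Let
$$
H_n=\max_{m,q}\max_{i\in[m]}\|R_i(q)-\bar R_{[m]}(q)\|_\infty^2 .
$$

**Condition 1.** For some $C_1\in(0,1/2)$ and some numbers $e^\infty_{[m]q}\in(C_1,1-C_1)$, none depending on $n$, we have $\max_{m,q}|e_{[m]q}-e^\infty_{[m]q}|\to0$.

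**Condition 2.** (a) The averages $n_{[m]}^{-1}\sum_{i\in[m]}\|R_i(q)-\bar R_{[m]}(q)\|_\infty^2$ are at most a constant $C_2$, for all $n$, $m$ and $q$. (b) $H_n/n\to0$.

**Theorem 2** (Liu, Ren and Yang, 2024, Theorem 2)**.** *Suppose that Conditions 1 and 2 hold and that $n\operatorname{cov}(\widehat{\bar{\boldsymbol R}})$ tends to a finite matrix $\boldsymbol\Sigma$. Then*
$$
\sqrt n\,(\widehat{\bar{\boldsymbol R}}-\bar{\boldsymbol R})\xrightarrow{d}\mathcal N(\boldsymbol 0,\boldsymbol\Sigma).
$$

The conditions serve only to make $\delta$ tend to zero. Our proof therefore needs neither Condition 2(a) nor the convergence of the propensity scores. Condition 2(b) and a positive lower bound on the $e_{[m]q}$ suffice.

To see what the third unit saves, consider exchanging the treatments of $i$ and $j$. This changes $W$ by $\Delta_{ij}=b_{ij}+b_{ji}-b_{ii}-b_{jj}$, and the analogue of Proposition 1(a) is
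$$
\sum_{i,j\in[m]}b_{ij}\Delta_{ij}=\sum_{i,j\in[m]}b_{ij}^2+\sum_{i,j\in[m]}b_{ij}b_{ji}.
$$
The last sum is random in general, as is the more usual coefficient $\sum_{i,j}\Delta_{ij}^2$. Earlier arguments deal with this randomness in one of three ways.

- They bound the variance of the coefficient, which is a fourth-moment calculation (see Chen and Röllin, 2010, Corollary 2.2).
- They construct further permutations with prescribed values at two positions and verify their laws (Bolthausen, 1984; Goldstein, 2005; Tuvaandorj, 2024; Tian, Yang and Ding, 2025).
- They apply a second round of exchanges, which produces additional remainder sums over three and four indices (Roos, 2022, Lemma 3.1).

The rotation replaces $b_{ji}$ by $b_{jk}+b_{ki}-b_{kk}$. The random sum disappears, and none of these steps is needed. Nor do we need an approximating independent sum, a CLT for independent variables, or a separate computation of the variance.

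**Remark 1.** For one block, Roos (2022, Proposition 2.1) already gives a more refined inequality of the same type as Theorem 1. What we add is the derivation.

The same identity covers the Lindeberg condition.

**Corollary 1.** *Consider a sequence of centered scores with $\sigma^2=1$. If $\sum_{i=1}^nE\{a_i(Z_i)^2I(|a_i(Z_i)|>\varepsilon)\}\to0$ for every $\varepsilon>0$, then $W\xrightarrow{d}\mathcal N(0,1)$.*

When $Q=n$ and each treatment is used once, $\boldsymbol Z$ is a uniform permutation within blocks. Corollary 1 is then Theorem 2.1 of Tuvaandorj (2024) for nonrandom arrays, and for $M=1$ it is the theorem of Motoo (1956).

### 3.2 Joint asymptotic normality of the factorial effect estimators

Now let $Q=2^K$ and take scalar outcomes $R_i(q)=Y_i(q)$. Let $\boldsymbol d_q\in\{-1,+1\}^{Q-1}$ list the signs of treatment $q$ in the factorial contrasts, and put $\boldsymbol A=2^{-(K-1)}(\boldsymbol d_1,\dots,\boldsymbol d_Q)$. The average factorial effects are $\boldsymbol\tau=\boldsymbol A\bar{\boldsymbol Y}$, with estimator $\widehat{\boldsymbol\tau}_{\rm unadj}=\boldsymbol A\widehat{\bar{\boldsymbol Y}}$. The unit-level effects $\boldsymbol A\boldsymbol Y_i$ have covariance $\boldsymbol S^2_{[m]\boldsymbol\tau}=\boldsymbol A\boldsymbol S^2_{[m]\boldsymbol Y}\boldsymbol A^{\rm T}$ over block $m$. Define
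$$
\boldsymbol V_n=2^{-2(K-1)}\sum_{m=1}^M\sum_{q=1}^Q\frac{\pi_{[m]}}{e_{[m]q}}S^2_{[m]Y(q)}\boldsymbol d_q\boldsymbol d_q^{\rm T},\qquad
\widetilde{\boldsymbol V}_n=\boldsymbol V_n-\sum_{m=1}^M\pi_{[m]}\boldsymbol S^2_{[m]\boldsymbol\tau}.
$$
The estimator $\widehat{\boldsymbol V}_n$ replaces each $S^2_{[m]Y(q)}$ in $\boldsymbol V_n$ by the sample variance $s^2_{[m]Y(q)}$ of the outcomes observed under treatment $q$ in block $m$.

**Condition 3.** The matrix $\sum_m\pi_{[m]}\boldsymbol S^2_{[m]\boldsymbol Y}$ and the numbers $\sum_m\pi_{[m]}S^2_{[m]Y(q)}/e_{[m]q}$, $q=1,\dots,Q$, have finite limits.

**Theorem 3** (Liu, Ren and Yang, 2024, Theorem 3)**.** *Under Conditions 1–3, $\boldsymbol V_n$ and $\widetilde{\boldsymbol V}_n$ have finite limits $\boldsymbol V$ and $\widetilde{\boldsymbol V}$, and*
$$
\sqrt n\,(\widehat{\boldsymbol\tau}_{\rm unadj}-\boldsymbol\tau)\xrightarrow{d}\mathcal N(\boldsymbol0,\widetilde{\boldsymbol V}).
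$$
*The difference $\boldsymbol V-\widetilde{\boldsymbol V}=\lim_n\sum_m\pi_{[m]}\boldsymbol S^2_{[m]\boldsymbol\tau}$ is positive semidefinite. If every $n_{[m]q}\ge2$, then also $\widehat{\boldsymbol V}_n\xrightarrow{p}\boldsymbol V$.*

Hence, when $\boldsymbol V$ is nonsingular, Wald regions based on $\widehat{\boldsymbol V}_n$ have asymptotic coverage at least their nominal level.

## 4 Discussion

We derived the vector CLT from two properties of blocked randomization: the treatment counts are fixed, and the assignments are exchangeable within each block. The first makes the coefficient in Proposition 1(a) nonrandom, and the second gives the change of variables in Proposition 1(b).

Two matters are outside our scope. We have not reproved the covariate adjustment results of Liu, Ren and Yang (2024), which are applications of Theorem 2. We also do not obtain the Berry–Esseen bound of Tian, Yang and Ding (2025), since indicator test functions call for more than a Taylor expansion. It would be useful to know whether the rotation shortens that proof too.

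## Supplementary Material

### S1 Proof of Proposition 1

(a) Fix a block and an assignment. Treatment $q$ occurs $n_{[m]}e_{[m]q}$ times in the block. By (1),
$$
\sum_{i\in[m]}b_{ij}=0,\qquad \sum_{j\in[m]}b_{ij}=n_{[m]}\sum_q e_{[m]q}a_i(q)=0.\tag{2}
$$
Hence $\langle b_{ij}x_{ijk}\rangle=0$ whenever $x_{ijk}$ does not depend on $i$, or does not depend on $j$. This applies to the constant $1$ and to each of $b_{jk}$, $b_{ki}$, $b_{ii}$, $b_{jj}$ and $b_{kk}$. So $\langle b_{ij}\rangle=0$ and $\langle b_{ij}D_{ijk}\rangle=\langle b_{ij}^2\rangle$. The latter equals $\sigma^2$, because $\sum_{j\in[m]}b_{ij}^2=n_{[m]}\sum_qe_{[m]q}a_i(q)^2$.

(b) Fix $i,j,k\in[m]$. Obtain $\boldsymbol Z'$ from $\boldsymbol Z$ as follows, leaving all other units unchanged.

- If the three units are distinct, set $(Z_i',Z_j',Z_k')=(Z_j,Z_k,Z_i)$.
- If $\{i,j,k\}=\{g,h\}$ with $g\ne h$, exchange $Z_g$ and $Z_h$. In this case $D_{ijk}$ reduces to $b_{gh}+b_{hg}-b_{gg}-b_{hh}$.
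- If $i=j=k$, do nothing. In this case $D_{ijk}=0$.

In each case $\boldsymbol Z'$ has the law of $\boldsymbol Z$, and the value of $W$ at $\boldsymbol Z'$ is $W+D_{ijk}$. Moreover, $b_{ij}=a_i(Z_i')$ if $j\neq i$, and $b_{ij}=a_i(Z_k')$ if $j=i$. Therefore
$$
E\{b_{ij}f(W+D_{ijk})\}=
\begin{cases}E\{b_{ii}f(W)\},& j\ne i,\\[2pt] E\{b_{ik}f(W)\},& j=i.\end{cases}
$$
Sum over $j,k\in[m]$. The terms with $j=i$ add to zero by (2), and the others add to $n_{[m]}(n_{[m]}-1)E\{b_{ii}f(W)\}$. Divide by $n_{[m]}(n_{[m]}-1)$ and sum over all units $i$. Since $W=\sum_ib_{ii}$, this proves (b). ∎

### S2 Proof of Theorem 1

By Proposition 1, every differentiable $f$ satisfies
$$
E\{Wf(W)\}-\sigma^2E\{f'(W)\}=E\big\langle b_{ij}\{f(W+D_{ijk})-f(W)-D_{ijk}f'(W)\}\big\rangle.\tag{3}
$$
Taking $f(w)=1$ and $f(w)=w$ gives $E(W)=0$ and $E(W^2)=\sigma^2$.

Let $b_{gh}$ be any one of the six terms in $D_{ijk}$. Then $E(b_{gh}^2)=\sum_qe_{[m]q}a_g(q)^2$, so $E\langle b_{gh}^2\rangle=\sigma^2$. The Cauchy–Schwarz inequality gives $E\langle D_{ijk}^2\rangle\le36\sigma^2$.

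Now take $f(w)=e^{\mathrm itw}$ and write $\varphi(t)=E(e^{\mathrm itW})$. The left side of (3) is $-\mathrm i\{\varphi'(t)+\sigma^2t\varphi(t)\}$. On the right side, $|b_{ij}|\le\delta$, and the expression in braces has modulus at most $t^2D_{ijk}^2/2$. Thus
$$
|\varphi'(t)+\sigma^2t\varphi(t)|\le18\,\delta\sigma^2t^2 .
$$
Integrating the derivative of $e^{\sigma^2s^2/2}\varphi(s)$ and using $\varphi(0)=1$, we have
$$
\varphi(t)-e^{-\sigma^2t^2/2}=\int_0^te^{-\sigma^2(t^2-s^2)/2}\{\varphi'(s)+\sigma^2s\varphi(s)\}\,ds.\tag{4}
$$
The exponential in the integrand is at most one, so the integral has modulus at most $6\delta\sigma^2|t|^3$. ∎

### S3 Proof of Theorem 2

Fix $\boldsymbol u=(u_1^{\rm T},\dots,u_Q^{\rm T})^{\rm T}\in\mathbb R^{LQ}$. For $i\in[m]$, put
$$
x_i(q)=u_q^{\rm T}\{R_i(q)-\bar R_{[m]}(q)\},\qquad
a_i(q)=\frac1{\sqrt n}\Big\{\frac{x_i(q)}{e_{[m]q}}-\sum_{r=1}^Qx_i(r)\Big\}.\tag{5}
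$$
These scores satisfy (1), because $\sum_{i\in[m]}x_i(q)=0$ and $\sum_qe_{[m]q}=1$. The subtracted terms in (5) add to zero over each block, and $\pi_{[m]}/n_{[m]q}=1/(ne_{[m]q})$. Hence
$$
W=\sqrt n\,\boldsymbol u^{\rm T}(\widehat{\bar{\boldsymbol R}}-\bar{\boldsymbol R}).
$$
Condition 1 gives $\min_{m,q}e_{[m]q}\ge C_1/2$ for large $n$, so $\delta=O(\sqrt{H_n/n})\to0$ by Condition 2(b). Also $\sigma^2=\operatorname{var}(W)\to\boldsymbol u^{\rm T}\boldsymbol\Sigma\boldsymbol u$. Theorem 1 at $t=1$ now gives
$$
E\exp\{\mathrm i\sqrt n\,\boldsymbol u^{\rm T}(\widehat{\bar{\boldsymbol R}}-\bar{\boldsymbol R})\}\longrightarrow\exp(-\boldsymbol u^{\rm T}\boldsymbol\Sigma\boldsymbol u/2).
$$
The limit is the characteristic function of $\mathcal N(\boldsymbol0,\boldsymbol\Sigma)$, whether or not $\boldsymbol\Sigma$ is singular. By Lévy's continuity theorem, pointwise convergence to a characteristic function implies convergence in distribution. ∎

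### S4 Proof of Corollary 1

Put $\psi(x)=x^2\min(|x|,1)$ and $\gamma=\sum_iE\{\psi(b_{ii})\}$. Since $\sum_iE(b_{ii}^2)\le\sigma^2=1$, we have $\gamma\le\varepsilon+o(1)$ for every $\varepsilon>0$. Thus $\gamma\to0$.

Take $f(w)=e^{\mathrm itw}$ in (3), and let $B$ be the largest absolute value among the six terms of $D_{ijk}$. Then $|b_{ij}|\le B$ and $|D_{ijk}|\le6B$. The expression in braces is bounded in modulus by both $t^2D_{ijk}^2/2$ and $2|tD_{ijk}|$. The summand in (3) is therefore bounded by
$$
\min(18t^2B^3,\,12|t|B^2)\le18(t^2+|t|)\psi(B).
$$
Now $\psi(B)$ is at most the sum of $\psi(b_{gh})$ over the six terms. Each satisfies $E\langle\psi(b_{gh})\rangle\le2\gamma$, because $n_{[m]}/(n_{[m]}-1)\le2$. Hence $|\varphi'(t)+t\varphi(t)|\le216(t^2+|t|)\gamma$. By (4), $\varphi(t)\to e^{-t^2/2}$ for every $t$, and Lévy's theorem applies. ∎

### S5 Proof of Theorem 3

Substituting (5) into the definition of $\sigma^2$ gives
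$$
\operatorname{var}(W)=\sum_{m}\frac{\pi_{[m]}}{n_{[m]}-1}\sum_{i\in[m]}\Big[\sum_q\frac{x_i(q)^2}{e_{[m]q}}-\Big\{\sum_qx_i(q)\Big\}^2\Big].
$$
This and $E(W)=0$ hold for every $\boldsymbol u$. So $\widehat{\bar{\boldsymbol R}}$ is unbiased, and
$$
n\operatorname{cov}(\widehat{\bar{\boldsymbol R}})=\sum_m\pi_{[m]}\Big[\operatorname{diag}\big\{\boldsymbol S^2_{[m]R(q)}/e_{[m]q},\ q=1,\dots,Q\big\}-\boldsymbol S^2_{[m]\boldsymbol R}\Big],\tag{6}
$$
which recovers Theorem 1 of Liu, Ren and Yang (2024). For $R=Y$, Condition 3 makes (6) and $\boldsymbol V_n$ converge, and $\widetilde{\boldsymbol V}_n=\boldsymbol A\{n\operatorname{cov}(\widehat{\bar{\boldsymbol Y}})\}\boldsymbol A^{\rm T}$. Theorem 2 then gives the limit law. The claim about $\boldsymbol V-\widetilde{\boldsymbol V}$ follows from the definitions.

It remains to treat $\widehat{\boldsymbol V}_n$. Fix $m$ and $q$, and write $r=n_{[m]q}\ge2$. Apply (6) to this block alone. For any numbers $v_i$, their average over the units assigned to $q$ is unbiased for their block mean, and its variance is
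$$
\Big(\frac1r-\frac1{n_{[m]}}\Big)S^2_{[m]v}\le\frac1{r\,n_{[m]}}\sum_{i\in[m]}v_i^2.\tag{7}
$$
Let $y_i=Y_i(q)-\bar Y_{[m]}(q)$, and let $T$ and $U$ be these averages for $v_i=y_i$ and $v_i=y_i^2$, respectively. Then $s^2_{[m]Y(q)}=r(U-T^2)/(r-1)$. We have
$$
E(U)=\Big(1-\frac1{n_{[m]}}\Big)S^2_{[m]Y(q)},\qquad E(T^2)=\Big(\frac1r-\frac1{n_{[m]}}\Big)S^2_{[m]Y(q)},
$$
so $E(s^2_{[m]Y(q)})=S^2_{[m]Y(q)}$ and $E(\widehat{\boldsymbol V}_n)=\boldsymbol V_n$.

Since $y_i^2\le H_n$ and $T^2\le H_n$, inequality (7) and Condition 2(a) give
$$
\operatorname{var}(U)\le C_2H_n/r,\qquad \operatorname{var}(T^2)\le H_nE(T^2)\le C_2H_n/r.
$$
Thus $\operatorname{var}(s^2_{[m]Y(q)})\le16C_2H_n/r$. The blocks are independent, so Conditions 1 and 2(b) give
$$
\operatorname{var}\Big(\sum_m\frac{\pi_{[m]}}{e_{[m]q}}s^2_{[m]Y(q)}\Big)\le\frac{16C_2H_n}{n}\sum_m\frac{\pi_{[m]}}{e_{[m]q}^3}\longrightarrow0
$$
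for each $q$. By Chebyshev's inequality, $\widehat{\boldsymbol V}_n-\boldsymbol V_n\xrightarrow{p}\boldsymbol0$. ∎

## References

Bickel, P. J. and Freedman, D. A. (1984). Asymptotic normality and the bootstrap in stratified sampling. *Ann. Statist.* 12, 470–482.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

Chen, L. H. Y. and Röllin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

D'Haultfœuille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. *Quant. Econ.* 15, 27–87.

Goldstein, L. (2005). Berry–Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. *J. Appl. Probab.* 42, 661–683.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32, 506–523.

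Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Liu, H., Ren, J. and Yang, Y. (2024). Randomization-based joint central limit theorem and efficient covariate adjustment in randomized block $2^K$ factorial experiments. *J. Amer. Statist. Assoc.* 119. arXiv:2103.04050.

Liu, H. and Yang, Y. (2020). Regression-adjusted average treatment effect estimates in stratified randomized experiments. *Biometrika* 107, 935–948.

Motoo, M. (1956). On the Hoeffding's combinatorial central limit theorem. *Ann. Inst. Statist. Math.* 8, 145–154.

Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. *Teor. Veroyatn. Primen.* 67, 150–175. arXiv:2004.11739.

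Schneller, W. (1988). A short proof of Motoo's combinatorial central limit theorem using Stein's method. *Probab. Theory Related Fields* 78, 249–252.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 2, 583–602.

Tian, P., Yang, F. and Ding, P. (2025). Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 790–809.

Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.

Wald, A. and Wolfowitz, J. (1944). Statistical tests based on permutations of the observations. *Ann. Math. Statist.* 15, 358–372.
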